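\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Igen}{\mathfrak I_{\rm gen}}
\newcommand{\Ibd}{\mathfrak I_{\rm bd}}
\newcommand{\Iloc}{\mathfrak I_{\rm loc}}
\newcommand{\Imon}{\mathfrak I_{\rm mon}}
\newcommand{\fast}{T^{\frac{\gamma+1}{\gamma+2}}}
\newcommand{\slow}{T^{\frac{\gamma+2}{\gamma+3}}}

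\title{Minimax Pricing and Inventory Learning with Lead Times\\ under Censored Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer who learns demand from sales must also carry unsold units and wait
for deliveries. We study contextual pricing and ordering in such systems, with
nonparametric demand, censored feedback, and regret measured against the
optimal dynamic policy. For the lost-sales system we determine the minimax
regret at every fixed lead time, up to a factor $\sqrt{\log T}$. Let
$\gamma=d/\alpha+1/\beta$, where $d$ is the context dimension and
$\alpha,\beta$ measure smoothness in context and price. With additive noise
and a positive lost-sales penalty, the rate is $T^{(\gamma+1)/(\gamma+2)}$ when
orders arrive at once. A lead time of even one period raises it to
$T^{(\gamma+2)/(\gamma+3)}$. If mean demand is nonincreasing in price, the
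faster rate returns at every lead time. With arbitrary price-dependent noise,
the faster rate holds when the penalty is zero, while a positive penalty forces
the slower rate or linear regret. One algorithmic scheme gives all the
sublinear upper bounds, with constants polynomial in the lead time. It also
applies to perishable stock and fixed ordering costs.
\end{abstract}

\section{Introduction}

A retailer can change a price in minutes, but the stock on the shelf was
ordered days or weeks earlier. Units left over today remain for tomorrow, and
today's price affects how many there will be. Pricing and ordering are
therefore one dynamic problem. Even at a fixed price and with known demand,
its optimal policy under lost sales depends on every outstanding order
\citep{zipkin}.

Demand is usually unknown and has to be learned from sales. A sellout hides
the number of customers turned away, and so it hides the penalty for losing
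them. At a fixed price this is harmless, because the hidden part of profit is
the same for all policies. Once prices vary, it is not.

\citet{source} resolve this difficulty when stock is chosen afresh in every
period. Under additive noise, a low quantile of demand moves with the mean,
and a well-stocked seller can see that quantile. They obtain the minimax rates
for nonparametric contextual demand, and they leave open carryover, lead
times, and price-dependent noise. A lead time undermines the mechanism itself.
The order is placed before the market is observed, so even the optimal policy
sometimes meets strong demand with too little stock to see any quantile.

Earlier online guarantees for pricing and ordering from censored sales assume
immediate delivery, and those that allow lead times hold the price fixed.
We ask:

\emph{When stock carries over and orders take time to arrive, how fast can a
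seller learn the optimal pricing and ordering policy from sales, and is this
harder than learning in the one-period problem?}

Our answer has three parts.

\begin{enumerate}[leftmargin=2em]
\item \textbf{A lead time changes the minimax exponent.}
In the additive demand model, carryover alone leaves the one-period rate
$T^{(\gamma+1)/(\gamma+2)}$ unchanged. Any positive lead time raises it to
$T^{(\gamma+2)/(\gamma+3)}$. The prices that are best at low stock can be
evaluated only by holding stock that is far too high.

\item \textbf{Downward-sloping demand restores the one-period rate.}
If mean demand is nonincreasing in price, the faster rate is attainable
against the optimal dynamic policy at every positive lead time, also with
perishability and fixed ordering costs. We show that an optimal seller either
sees the lower tail of demand or charges the highest price. The information
still missing is then a function of one variable.

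\item \textbf{Minimax rates for price-dependent noise.}
If a lost sale costs only its revenue, the faster rate holds for arbitrary
smooth conditional demand laws. With an additional penalty, the slower rate is
optimal when the shelf can cover all demand, and regret is linear without that
condition.
\end{enumerate}

\section{Related Work}

\paragraph{Joint pricing and inventory learning.}
\citet{ccs} and \citet{cwz} treat censored additive demand with no contexts
and no lead time. \citet{hdz} add contexts through known basis functions and
allow carryover, with immediate delivery and a myopic benchmark. \citet{cswz}
allow fixed ordering costs under backlogging. The closest work is
\citet{source}, from which we take the idea of replacing mean demand by a
lower-tail statistic, as well as the use of localized bumps in lower bounds.
Their stocking rule makes the lower tail visible in every pricing round. We
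must handle states in which this is impossible. To our knowledge, no earlier
work gives minimax rates for pricing and ordering with a positive lead time
and censored demand.

\paragraph{Learning in dynamic inventory systems.}
At a fixed price, $\widetilde O(\sqrt T)$ regret is known against base-stock
policies, with lead times \citep{zcs20,aj} or perishability \citep{zcs18}, and
against constant orders \citep{cjzz}. In these results the lead time does not
affect the exponent. \citet{wan} compete with the optimal policy in episodic
models with finite demand support. \citet{hfzz} do so for censored episodic
inventory control without lead times. \citet{zwl} obtain
$\widetilde\Theta(T^{2/3})$ regret for revenue maximization with exogenous
stock. The last two papers estimate the demand distribution at each threshold
from the periods whose stock exceeds it. We use the same estimator and its
counting argument.

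\paragraph{Reinforcement learning and partial monitoring.}
Our planner is optimistic value iteration \citep{azar}, with a Lipschitz
envelope as in \citet{domingues} and a span restriction as in \citet{fruit}.
The gap between our two exponents parallels the gap between locally and
globally observable partial-monitoring games \citep{bartok}. The new
ingredients are a surrogate that preserves the Bellman equation under
censoring and a lower bound for the lead-time system that does not require
solving for its optimal policy.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Decisions and feedback.}
Contexts $x_t\in[0,1]^d$, $d\ge1$, are i.i.d.\ from an arbitrary unknown law
$\nu$. In period $t$ the seller sees $x_t$ and the inventory state
$s_t\in\mathcal S$. The seller chooses a price
$p_t\in\cP=[p_{\min},p_{\max}]$, where $p_{\min}>0$, and a replenishment
action $u_t\in\mathcal U(s_t)$. The stock for sale is
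$y_t=y(s_t,u_t)\in[0,y_{\max}]$. Given the past and these choices, demand
$D_t\ge0$ has unknown distribution function $F_{x_t,p_t}$ and mean
$\lambda(x_t,p_t)$. The seller observes only $O_t=\min\{D_t,y_t\}$, pays
$c(s_t,u_t,O_t)\in[0,c_{\max}]$, and moves to $s_{t+1}=\tau(s_t,u_t,O_t)$. The
maps $y,c,\tau$ are known. The system is never reset.

We have three systems in mind. In each, $h>0$ is the holding cost and
$\bar y\le y_{\max}$ is a stock level that the seller is able to maintain. The
ordering cost $c_{\rm o}$ is any nondecreasing lower semicontinuous function
with $c_{\rm o}(0)=0$, so fixed costs are allowed.
\begin{itemize}[leftmargin=2em]
\item \emph{Lost sales with lead time $L\ge0$.} The state
$s=(s^0,\dots,s^L)\in[0,\bar y]^{L+1}$ lists the leftover stock and then the
outstanding orders, oldest first. Write $s^{L+1}=u\in[0,\bar y]$ for the new
order. Deliveries beyond the shelf capacity $\bar y=y_{\max}$ are refused.
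Thus
\[
 y=\min\{\bar y,s^0+s^1\},\qquad
 \tau=(y-O,s^2,\dots,s^{L+1}),\qquad c=c_{\rm o}(u)+h(y-O).
\]
\item \emph{Perishable stock with lead time $L\ge0$.} Orders in $[0,\bar y]$
are all accepted and are sold oldest first. Units unsold after $n_{\rm life}$
periods on the shelf expire, at an additional unit cost $h'\ge0$. The state
lists what remains of each unexpired order, and
$y_{\max}=n_{\rm life}\bar y$.
\item \emph{The one-period system} of \citet{source}. There is a single state,
the action is $y\in[y_{\min},\bar y]$, and $c=h(y-O)$.
\end{itemize}

\paragraph{Profit and learning objective.}
With a known lost-sales penalty $b\ge0$, profit is
\[
 r_t=p_tO_t-c(s_t,u_t,O_t)-b(D_t-O_t)=(p_t+b)O_t-c(s_t,u_t,O_t)-bD_t .
\]
Let $V_n(s)$ be the largest expected $n$-period profit from state $s$, over
all nonanticipating policies that know $\nu$ and $F$. Regret is
\[
 \Reg_T=V_T(s_1)-\E\sum_{t=1}^T r_t .
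\]

\paragraph{Demand structure and regularity.}
Fix known constants $\alpha\in(0,1]$, $\beta\in[1,2]$ and $B\ge1$, and put
$\gamma=d/\alpha+1/\beta$. Contexts carry the maximum norm. Distribution
functions are compared in $L^1(\mathbb R)$, that is, in Wasserstein distance.

\begin{assumption}[Demand regularity]
\label{ass:demand}
For all $x,x',p,p'$ and $\theta\in[0,1]$,
\begin{align*}
 \|F_{x,p}-F_{x',p'}\|_1&\le B\bigl(\|x-x'\|^\alpha+|p-p'|\bigr),\\
 \|F_{x,\theta p+(1-\theta)p'}-\theta F_{x,p}-(1-\theta)F_{x,p'}\|_1
 &\le B|p-p'|^\beta .
\end{align*}
Moreover, $\lambda(x,p)\le B$ and $\E[\min\{D,\bar y\}\mid x,p]\ge1/B$.
\end{assumption}

\begin{definition}[Demand classes]
The class $\Igen$ contains all instances satisfying
Assumption~\ref{ass:demand}. It has the following subclasses.
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item $\Ibd$: demand never exceeds $\bar y$.
\item $\Iloc$: $F_{x,p}(z)=F_x(z-\lambda(x,p))$, where the unknown residual
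law $F_x$ has density at most $B$, and $F_{x,p}(\bar y)\ge1/B$.
\item $\Imon$: the instances of $\Iloc$ in which $\lambda(x,\cdot)$ is
nonincreasing for every $x$.
\end{itemize}
\end{definition}

For $\beta=1$ and large $B$, the class $\Iloc$ contains the Lipschitz class of
\citet{source}. For $\beta=2$, the second inequality of
Assumption~\ref{ass:demand} holds in a location model if $\lambda$ has two
bounded price derivatives and the residual densities have bounded variation.
It replaces their smoothness condition on the optimized one-period profit,
which concerns only the myopic stock level.

\begin{assumption}[System regularity]
\label{ass:system}
There are a known integer $\Lambda\ge p_{\max}+b$ and a known metric
$\varrho\le\Lambda$ on $\mathcal S$ such that:
\textbf{(i)} $c(s,u,\cdot)$ and $\tau(s,u,\cdot)$ are $\Lambda$-Lipschitz;
\textbf{(ii)} every $V_n$ is $1$-Lipschitz;
\textbf{(iii)} a known ordering rule keeps $y_t\ge\bar y$ for all $t>\Lambda$.
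\end{assumption}

\begin{proposition}[The three systems are regular]
\label{prop:systems}
Under Assumption~\ref{ass:demand}, the three systems satisfy
Assumption~\ref{ass:system} with $\Lambda=O(L+1)$.
\end{proposition}

\begin{definition}[Timing]
\label{def:timing}
A system is \emph{committed} if $y(s,u)$ does not depend on $u$. It is
\emph{instant} if the following hold. The action is the stock $y$, chosen from
a closed interval whose upper end is at least $\bar y$. The maps $c$ and
$\tau$ are $\Lambda$-Lipschitz in $y$. After a sellout, $\tau(s,y,y)$ does not
depend on $y$, and $c(s,y,y)$ is affine in $y$ with slope $c_0<p_{\min}+b$.
\end{definition}

The first two systems are committed when $L\ge1$. They are instant when $L=0$
and $c_{\rm o}(u)=c_0u$ with $c_0<p_{\min}+b$, after orders that would be
refused are excluded. The one-period system is instant.

\section{Learning and Planning with a Certified Surrogate}
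\label{sec:algorithm}

Our method, Certified-Surrogate Value Iteration (CS-VI), replaces the hidden
term $b\lambda(x,p)$ by a quantity that can be learned. It then plans
optimistically with the result. It has four modes:
\begin{enumerate}[label=(\alph*),leftmargin=3em,itemsep=0pt]
\item $b=0$, the class $\Igen$, any system;
\item $b>0$, the class $\Iloc$, an instant system;
\item $b>0$, the class $\Imon$, a committed system;
\item $b>0$, the class $\Iloc$ or the class $\Ibd$, any system.
\end{enumerate}
The target accuracy is $\eps=T^{-1/(\gamma+2)}$ in modes (a)--(c) and
$\eps=T^{-1/(\gamma+3)}$ in mode (d). We partition the contexts into
$M\asymp\eps^{-d/\alpha}$ cells of diameter at most $\eps^{1/\alpha}$. We use a
grid $\Gamma$ of $K\asymp\eps^{-1/\beta}$ prices that contains both endpoints
and has mesh at most $\Delta=\eps^{1/\beta}$.

\subsection{Constructing a Surrogate That Preserves the Bellman Equation}

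Fix a $1$-Lipschitz continuation value $V$, a state $s$ and an action $(p,u)$,
and let $y=y(s,u)$. The known function
\[
 g(o)=(p+b)o-c(s,u,o)+V(\tau(s,u,o))
\]
is $3\Lambda$-Lipschitz, and
\begin{equation}
 \E[g(O)\mid x,p]=g(y)-\int_0^yF_{x,p}(z)g'(z)\,dz .
\label{eq:parts}
\end{equation}
So the future consequences of an action depend only on the demand law below
$y$, which is the part that the action reveals.

It remains to handle $\lambda$. Fix a small level $\rho\asymp1/\Lambda$, as
specified in Appendix~\ref{app:algorithm}. Let $\sigma=\rho/B$ and
$\phi(v)=((1-v/\rho)^+)^2$. For a measurable $F:\mathbb R\to[0,1]$ that
vanishes on the negative axis, define
\[
 m_y(F)=\int_0^y\phi(F(z))\,dz,\qquad
 \Pi_y(F)=\frac{\bar y}{\sigma}\int_{y-\sigma}^y\phi(F(z))\,dz .
\]
In the location model, $m_\infty(F_{x,p})$ depends only on the lower tail and
moves one for one with $\lambda(x,p)$. Stock $y$ reveals the part $m_y$. The
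certificate $\Pi_y$ is also revealed. It bounds the missing part
$m_\infty-m_y$, and it vanishes when the lower tail is well inside the
observed range.

We replace $\lambda(x,p)-\lambda_0(x)$ by $\Psi(F_{x,p},p,y)+\kappa(x,p,y)$,
according to the following table.
\begin{center}
\begin{tabular}{clll}
\toprule
Mode&$\Psi(F,p,y)$&$\kappa(x,p,y)$&$\lambda_0(x)$\\
\midrule
(a)&$0$&$0$&$0$\\
(b)&$m_y(F)+\Pi_y(F)$&$0$&$\lambda(x,p)-m_\infty(F_{x,p})$\\
(c)&$m_y(F)+\Pi_y(F)\one\{p\ne p_{\max}\}$&$-m_y(F_{x,p_{\max}})$
   &$\lambda(x,p_{\max})$\\
(d)&$0$&$m_{\bar y}(F_{x,p})$&$\lambda(x,p)-m_\infty(F_{x,p})$\\
\bottomrule
\end{tabular}
\end{center}
For $\Ibd$ we use $\phi(v)=1-v$ instead, so that $\kappa=\lambda$ and
$\lambda_0=0$. In every mode the offset $\lambda_0$ is bounded and does not
depend on $p$. The algorithm never needs its value. Define the true and
surrogate action values
\begin{align*}
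 Q_V(s,x,p,u)&=\E[g(O)\mid x,p]-b\{\lambda(x,p)-\lambda_0(x)\},\\
 Q^\circ_V(s,x,p,u)&=\E[g(O)\mid x,p]-b\{\Psi(F_{x,p},p,y)+\kappa(x,p,y)\}.
\end{align*}

\begin{lemma}[Preservation of the Bellman maximum]
\label{lem:surrogate}
Suppose $B\Delta\le\sigma$. In every mode, for every $1$-Lipschitz $V$ and all
$s,x$, we have $Q^\circ_V\le Q_V$ and
\[
 \max_{p\in\Gamma,\,u}Q^\circ_V(s,x,p,u)\ge
 \max_{p\in\cP,\,u}Q_V(s,x,p,u)-C\Lambda\eps .
\]
\end{lemma}

The reason is that a nearly certain sellout can be improved upon. In an
instant system the seller can stock more. With downward-sloping demand the
seller can raise the price, unless it is already $p_{\max}$. This exception
creates the term $\kappa$ in mode (c).

\subsection{Maximizing the Surrogate over Time}

In modes (c) and (d), a pilot phase of about $T\eps$ periods at high stock
gives a plug-in estimate $\widehat\kappa(j,p,y)$ for each cell $j$. In mode
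(c), this estimate may be too noisy in any single cell. However, $\kappa$ does
not depend on the price, and $y$ is fixed before the context arrives. Only the
average of $\kappa$ over contexts therefore affects decisions, and that
average is estimated accurately.

The remaining periods are divided into blocks of length
$H=\lceil T\eps/K\rceil$. At the start of a block, let $N_{j,p}(z)$ count the
periods of earlier blocks with cell $j$, price $p$ and stock above $z$. Let
$\widehat F_{j,p}(z)$ be the fraction of these periods with sales at most $z$,
and zero if there are none. Set
\[
 w_{j,p}(z)=\min\Bigl\{1,\sqrt{2\log T/N_{j,p}(z)}\Bigr\},\qquad
 A=3\Lambda+\frac{2b}{\rho}\Bigl(1+\frac{\bar y}{\sigma}\Bigr).
\]
The optimistic index is
\[
 \widehat Q_V(s,j,p,u)=g(y)-\int_0^y\widehat F_{j,p}\,g'
 -b\{\Psi(\widehat F_{j,p},p,y)+\widehat\kappa(j,p,y)\}+A\int_0^yw_{j,p}.
\]
Let $\widehat\nu$ be the vector of cell frequencies in earlier blocks, and any
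probability vector in the first block. Starting from $\widehat V_0=0$, compute
\begin{equation}
 \widehat V_n(s)=\inf_{s'}\bigl\{\widehat\cT\widehat V_{n-1}(s')
 +\varrho(s,s')\bigr\},\qquad
 \widehat\cT V(s)=\sum_j\widehat\nu_j\max_{p\in\Gamma,\,u}
 \widehat Q_V(s,j,p,u).
\label{eq:vi}
\end{equation}
Here $\widehat V_n$ is the largest $1$-Lipschitz function below
$\widehat\cT\widehat V_{n-1}$. With $n$ periods left in the block, the seller
plays a maximizer of $\widehat Q_{\widehat V_{n-1}}$ at the current state and
cell.

\section{Main Results}

\begin{theorem}[Upper bounds against the optimal dynamic policy]
\label{thm:upper}
Under Assumptions~\ref{ass:demand} and~\ref{ass:system}, for $T\ge2$, CS-VI
satisfies
\[
 \Reg_T\le C\Lambda^2\fast\sqrt{\log T}\quad\text{in modes (a)--(c)},\qquad
 \Reg_T\le C\Lambda^2\slow\sqrt{\log T}\quad\text{in mode (d)}.
\]
The constant $C$ depends only on
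$d,\alpha,\beta,B,b,\cP,\bar y,y_{\max},c_{\max}$ and, in mode (b), on $c_0$.
\end{theorem}

\begin{remark}
The dimension of the inventory state does not enter the exponent. By
Proposition~\ref{prop:systems}, the lead time contributes at most a factor
$O((L+1)^2)$. This is a statistical guarantee. The recursion \eqref{eq:vi} is a
dynamic program on the same state space as the problem with known demand, and
solving it on a grid takes time exponential in $L$.
\end{remark}

\begin{theorem}[Lower bounds for the lost-sales system]
\label{thm:lower}
Fix $d,\alpha,\beta$, a lead time $L\ge0$, and $b\ge0$, $h>0$, $p_{\min}>0$.
There are $p_{\max},\bar y,B$ such that, in the lost-sales system that starts
empty and has no ordering cost, the worst-case regret of every policy is:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Omega(\fast)$ over $\Imon$;
\item $\Omega(\slow)$ over $\Iloc\cap\Ibd$, if $b>0$ and $L\ge1$;
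\item $\Omega(\slow)$ over $\Ibd$, if $b>0$ and $L=0$;
\item $\Omega(T)$ over $\Igen$, if $b>0$.
\end{enumerate}
\end{theorem}

Since $\Imon\subset\Iloc\subset\Igen$ and regret is always $O(T)$, the two
theorems give the following classification.

\begin{corollary}[Minimax rates]
For the systems of Theorem~\ref{thm:lower}, the minimax regret has the
following order in $T$, up to a factor $\sqrt{\log T}$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Penalty&Demand class&$L=0$&$L\ge1$\\
\midrule
$b=0$&arbitrary noise, $\Igen$&$\fast$&$\fast$\\
$b>0$&additive noise, nonincreasing mean, $\Imon$&$\fast$&$\fast$\\
$b>0$&additive noise, $\Iloc$&$\fast$&$\slow$\\
$b>0$&arbitrary noise, demand at most $\bar y$, $\Ibd$&$\slow$&$\slow$\\
$b>0$&arbitrary noise, $\Igen$&$T$&$T$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The jump in the third row is caused by the lead time alone. For the same
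constants and the same demand class, Theorem~\ref{thm:upper} gives the faster
rate at $L=0$. In the hard instances, mean demand rises with price in a rare
group of contexts. The second row shows that some failure of monotonicity is
necessary.
\end{remark}

\paragraph{Interpreting the exponents.}
At accuracy $\eps$ there are $\eps^{-\gamma}$ context--price pairs, and each
needs about $\eps^{-2}$ observations. If a near-optimal action supplies the
observation, it costs about $\eps$. Balancing $\eps^{-\gamma-1}$ against
$T\eps$ gives the faster rate. For $\beta=1$ and $\beta=2$ its exponents are
$(d+2\alpha)/(d+3\alpha)$ and $(2d+3\alpha)/(2d+5\alpha)$, the one-period
exponents of \citet{source}. If the observation requires excess stock, it
costs a constant. Balancing $\eps^{-\gamma-2}$ against $T\eps$ gives the slower
rate. For $d=\alpha=\beta=1$, the two rates are $T^{3/4}$ and $T^{4/5}$.

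\section{Conclusion}

We determined how carryover and lead times affect the rate at which a seller
can learn to price and order from sales. With additive noise, a lead time
makes learning polynomially slower, and downward-sloping demand removes the
slowdown. Without a lost-sales penalty, neither additivity nor monotonicity is
needed for the faster rate.

The analysis assumes independent contexts and known regularity bounds. We have
not shown that the factor $(L+1)^2$ is necessary, and our lower bounds concern
the lost-sales system only. Serially dependent contexts and efficient planning
for long lead times remain open.

\appendix
\numberwithin{equation}{section}

\section{Proof Roadmap and Common Notation}

Appendix~\ref{app:structure} proves the regularity of the three systems and
the surrogate lemma. Appendix~\ref{app:conc} bounds the estimation errors, and
Appendix~\ref{app:upper} converts them into regret.
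Appendices~\ref{app:packing} and~\ref{app:lower} prove the lower bounds. The
lead-time construction is in Appendix~\ref{app:lead}.

Write $\bar p=p_{\max}+b$. In the upper-bound proofs, $C$ denotes constants
with the dependence stated in Theorem~\ref{thm:upper}. We take maxima over
actions to be attained by measurable selections. In the three systems this
follows from compactness and upper semicontinuity. Let $j(x)$ be the cell of
$x$, let $\nu_j$ be the probability of cell $j$, and let
$\bar F_{j,p}=\E[F_{x,p}\mid j(x)=j]$. Cells of probability zero are ignored.
In every mode,
\begin{equation}
 \|\bar F_{j(x),p}-F_{x,p}\|_1\le B\eps,\qquad MK\le CT\eps^2,\qquad
 KH\le CT\eps,\qquad A\le C\Lambda^2 .
\label{eq:scales}
\end{equation}

\section{Algorithm Listing and Tuning}
\label{app:algorithm}

Set $\rho=c_\rho/\Lambda$, where $c_\rho$ is the largest number such that
$c_\rho\le1/(6B)$, and in addition $c_\rho\le(p_{\min}+b-c_0)/30$ in mode (b)
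and $c_\rho\le b/9$ in mode (c). Let $T_0=\lceil T\eps\rceil$. CS-VI runs the
following steps until period $T$.

\begin{enumerate}[leftmargin=2em]
\item \textbf{Pilot, in modes (c) and (d) only.} Use the ordering rule of
Assumption~\ref{ass:system}(iii) for $\Lambda+T_0$ periods, and keep the data
from the last $T_0$. In those periods, charge $p_{\max}$ in mode (c). In mode
(d), cycle through $\Gamma$ separately within each cell.
\item \textbf{Calibration.} Let $\widetilde F_{j,p}$ be the empirical
distribution function of $\min\{O_t,\bar y\}$ over the pilot periods with cell
$j$ and price $p$, or the point mass at zero if there are none. Obtain
$\widehat\kappa$ by substituting $\widetilde F_{j,\cdot}$ for $F_{x,\cdot}$ in
$\kappa$. In modes (a) and (b), set $\widehat\kappa=0$.
\item \textbf{Blocks.} At the start of each block, update
$\widehat F,w,\widehat\nu$ and compute \eqref{eq:vi}. In a period with $n$
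periods left in the block, including the current one, play a maximizer of
$\widehat Q_{\widehat V_{n-1}}(s_t,j(x_t),\cdot,\cdot)$ over
$\Gamma\times\mathcal U(s_t)$. The last block may be shorter than $H$.
\end{enumerate}
The policy uses each context only through its cell.

\section{Proofs for the System and Surrogate Results}
\label{app:structure}

\subsection{Sensitivity to the Inventory State}

\begin{lemma}[Missing and surplus units]
\label{lem:imitation}
Suppose $\E[\min\{D,\bar y\}\mid x,p]\ge\mu>0$ for all $x,p$. Let $s\le s'$
coordinatewise and $\delta=\|s'-s\|_1$. In the lost-sales system,
\[
 -\bar p\delta\le V_n(s)-V_n(s')\le
 \bar p\delta+h(L+2\bar y/\mu)\min\{\delta,\bar y\}.
\]
This remains true if the holding cost is any nondecreasing $h$-Lipschitz
function of the leftover stock. In the perishable system the lower bound is
the same, and the upper bound is
$(\bar p+2h')\delta+h(L+n_{\rm life})\min\{\delta,y_{\max}\}$.
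\end{lemma}

\begin{proof}
Showing past demands to a seller who knows the model does not change the
Bellman recursion, so it does not change $V_n$. A follower can therefore
simulate an optimal leader, charge the same prices, and face the same demands.

Suppose first that the follower's initial state and orders are at most the
leader's, with total shortfall at most $\delta$. The dynamics are monotone.
Hence the follower's sales, leftovers, refused or expired units, and final
state are all at most the leader's. By conservation of units, its total sales
fall short by at most $\delta$. Its costs are no larger, so it loses at most
$\bar p\delta$. With the leader at $s'$, the follower at $s$, and equal
orders, this proves the lower bound.

For the upper bound, put the leader at $s$. The follower starts at $s'$ and
cancels the first $\delta$ units that the leader orders. It sells at least as
much as a third seller who starts at $s$ and places the reduced orders. By the
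preceding paragraph, it therefore loses at most $\delta$ units of sales, worth
at most $\bar p\delta$. Its ordering costs are no larger. It remains to bound
the extra holding and expiry costs.

In the lost-sales system, leftovers satisfy
$I_t=(\min\{\bar y,I_{t-1}+a_t\}-D_t)^+$, where $a_t$ is the delivery. Use
primes for the follower. Then $e_t=(I'_t-I_t)^+$ satisfies
$e_t\le(e_{t-1}+a'_t-a_t)^+$. Thus $e_t\le\min\{\delta,\bar y\}$, and $e_t=0$
once $\delta$ cancelled units have fallen due. If $t>L$ and $e_t>0$, the
follower has received nothing since period $L$ and still has stock. This
requires $\sum_{i=L+1}^t\min\{D_i,\bar y\}<\bar y$. By optional stopping, the
expected number of such $t$ is at most $2\bar y/\mu$.

In the perishable system, let $R_t$ be the cumulative stock available by
period $t$, and let $X_t$ be the part of it with expiry date at most $t$. The
cumulative amount sold or expired satisfies $U_0=0$ and
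\[
 U_t=\max\bigl\{\min\{U_{t-1}+D_t,R_t\},X_t\bigr\}.
\]
The extra units are older than the cancelled ones, so $R'_t-R_t$ and
$X'_t-X_t$ lie in $[0,\delta]$. By induction, so does $U'_t-U_t$. Hence at most
$2\delta$ additional units expire. The leftover $(R_t-U_{t-1}-D_t)^+$ is larger
for the follower by at most $R'_t-R_t$. That difference is positive only while
the follower has received no new order, in which case the follower has no stock
after period $L+n_{\rm life}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:systems}]
The one-period system is immediate. For the other two, compare any two states
through their coordinatewise minimum, and apply Lemma~\ref{lem:imitation} with
$\mu=1/B$. Since all states have $\ell_1$ norm $O(L+1)$,
\[
 |V_n(s)-V_n(s')|\le\varrho(s,s'):=\Lambda'\min\{1,\|s-s'\|_1\}
\]
for an explicit $\Lambda'=O(L+1)$. The next state is $1$-Lipschitz in $\ell_1$
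with respect to sales and to the order, and the cost is $(h+h')$-Lipschitz in
sales. Ordering $\bar y$ in every period gives $y_t\ge\bar y$ for $t>L$. A
sufficiently large $\Lambda=O(L+1)$ therefore satisfies the assumption.
\end{proof}

\subsection{Preservation of the Bellman Maximum}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Fix $V,s,x$ and suppress them from the notation.

\emph{Step 1: rounding the price.}
Let $p^*=\theta p_-+(1-\theta)p_+$, where $p_-,p_+$ are adjacent grid prices,
and fix $u$. Let $g^*$ be the function $g$ at price $p^*$. The function
$G(z)=g^*(\min\{z,y\})-bz$ is $4\Lambda$-Lipschitz, and
\[
 Q(p,u)=\E_p[G(D)]+(p-p^*)\E_p[\min\{D,y\}]+b\lambda_0(x).
\]
Apply the second inequality of Assumption~\ref{ass:demand} to the first term,
and the first inequality to the second term. This gives
\[
 \theta Q(p_-,u)+(1-\theta)Q(p_+,u)\ge
 Q(p^*,u)-4\Lambda B\Delta^\beta-B\Delta^2 .
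\]
So one of the two neighbors loses at most $C\Lambda\eps$.

\emph{Step 2: the certificate.}
Let $F=F_{x,p}$ come from $\Iloc$. Since $\phi(0)=1$, shifting a nonnegative
demand upward shifts $m_\infty$ by the same amount. Hence $\lambda_0$ does not
depend on $p$. The function $\phi\circ F$ is nonincreasing and vanishes from
$\bar y$ on. Therefore $m_\infty(F)=m_{\bar y}(F)$, and
\begin{equation}
 0\le m_\infty(F)-m_y(F)\le\bar y\,\phi(F(y))\le\Pi_y(F),\qquad
 \Pi_y(F)=0\ \text{ if }F(y-\sigma)\ge\rho .
\label{eq:cert}
\end{equation}
In modes (a) and (d) we have $Q^\circ=Q$, and Step 1 completes the proof. In
mode (b), \eqref{eq:cert} gives $Q^\circ\le Q$. In mode (c), we have
$Q^\circ=Q$ at $p_{\max}$, and at any other price
\[
 \Psi+\kappa\ge m_\infty(F_{x,p})-m_\infty(F_{x,p_{\max}})
 =\lambda(x,p)-\lambda_0(x).
\]
So again $Q^\circ\le Q$. In both modes, equality holds whenever
$F_{x,p}(y-\sigma)\ge\rho$. In mode (c) this uses $F_{x,p_{\max}}\ge F_{x,p}$.

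Suppose that $F_{x,p^*}(y)\ge3\rho$ and $|p-p^*|\le\Delta$. The two means
differ by at most $B\Delta\le\sigma$, so the density bound gives
$F_{x,p}(y-\sigma)\ge3\rho-2B\sigma=\rho$. By Step 1, it now suffices to find a
maximizer of $Q$ with $F_{x,p^*}(y)\ge3\rho$ or, in mode (c), with
$p^*=p_{\max}$. Take any maximizer, with price $p$ and stock $y$, and suppose
that $F_{x,p}(y)<3\rho$.

\emph{Step 3: raising the stock in mode (b).}
There is a feasible $y'\in(y,\bar y]$ with $F_{x,p}(y')=3\rho$. Replace $y$ by
$y'$. If $D\ge y'$, then $g(O)$ increases by $(p+b-c_0)(y'-y)$. Otherwise it
decreases by at most $5\Lambda(y'-y)$. The expected change is at least
\[
 \{(1-3\rho)(p_{\min}+b-c_0)-15\rho\Lambda\}(y'-y)\ge0 .
\]
So $(p,y')$ is a maximizer of the required kind.

\emph{Step 4: raising the price in mode (c).}
The map $q\mapsto F_{x,q}(y)$ is continuous and nondecreasing. Let $p'\ge p$ be
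the largest price with $F_{x,p'}(y)\le3\rho$. Either $p'=p_{\max}$ or
$F_{x,p'}(y)=3\rho$. Couple the demands by $D'=D-\delta$, where
$\delta=\lambda(x,p)-\lambda(x,p')\ge0$. Sales fall by at most $\delta$, and
they fall only if $D'<y$. At fixed sales, a higher price does not decrease
$g$. Hence
\[
 Q(p',u)-Q(p,u)\ge b\delta-3\Lambda\delta\cdot3\rho\ge0 ,
\]
and $(p',u)$ is a maximizer of the required kind.
\end{proof}

\section{Proofs for Concentration and Counting}
\label{app:conc}

Define the pilot error
\[
 \zeta=\sup\bigl|\E_x[\widehat\kappa(j(x),p(x),y(x))-\kappa(x,p(x),y(x))]\bigr|.
\]
Here $x\sim\nu$ is a fresh context. The supremum is over states $s$ and rules
$x\mapsto(p(x),u(x))\in\Gamma\times\mathcal U(s)$, with $y(x)=y(s,u(x))$.

\begin{lemma}[Pilot error]
\label{lem:pilot}
In every mode, $\E\zeta\le C\Lambda^2\eps\sqrt{\log T}$.
\end{lemma}

\begin{proof}
In modes (a) and (b), $\zeta=0$. Otherwise let $n_j$ be the number of retained
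pilot periods in cell $j$. It is binomial, so
$\E[1/(n_j+1)]\le1/(T_0\nu_j)$. Conditional on the sequence of cells, the pilot
prices are fixed and the demands are independent, with laws $\bar F_{j,p}$.
They are uncensored below $\bar y$.

In mode (c), $y(x)$ does not depend on $x$, and $\kappa$ does not depend on
$p$. Drop the index $p_{\max}$. Since $\phi$ is $(2/\rho)$-Lipschitz,
\[
 \zeta\le\frac{2B\eps}{\rho}+\int_0^{\bar y}\Bigl|\sum_j\nu_j
 \{\phi(\widetilde F_j(z))-\phi(\bar F_j(z))\}\Bigr|\,dz .
\]
For fixed $z$, the terms in braces are conditionally independent. The
derivative $\phi'$ is $(2/\rho^2)$-Lipschitz, and $\widetilde F_j(z)$ is
unbiased when $n_j\ge1$. So the absolute conditional mean and the conditional
variance of each term are both at most $2\rho^{-2}/(n_j+1)$. This bound also
holds when $n_j=0$. The integrand therefore has expectation at most
\[
 \frac{2M}{\rho^2T_0}+\sqrt{\frac{2}{\rho^2T_0}}\le C\Lambda^2\eps ,
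\]
because $T_0\ge\eps^{-\gamma-1}$ and $\gamma\ge1$.

In mode (d),
\[
 \zeta\le\frac2\rho\Bigl(B\eps+\sum_j\nu_j\int_0^{\bar y}
 \max_{p\in\Gamma}|\widetilde F_{j,p}(z)-\bar F_{j,p}(z)|\,dz\Bigr).
\]
Each price receives at least $\lfloor n_j/K\rfloor$ samples in cell $j$. By
Hoeffding's inequality, the maximum has conditional mean at most
$C\sqrt{K\log T/(n_j+1)}$. The Jensen and Cauchy--Schwarz inequalities give
$\E\zeta\le C\Lambda(\eps+\sqrt{MK\log T/T_0})$. The claim follows from
$T_0\ge\eps^{-\gamma-2}$ and $MK\le C\eps^{-\gamma}$.
\end{proof}

At the start of a block, let $Z$ be the Lebesgue measure of the set of
$z\in[0,y_{\max}]$ such that
$|\widehat F_{j,p}(z)-\bar F_{j,p}(z)|>w_{j,p}(z)$ for some $j,p$.

\begin{lemma}[Accumulated errors]
\label{lem:count}
Sum over the periods after the pilot, giving $Z,\widehat\nu,w$ their values in
the current block. Then
\[
 \E\sum_t\Bigl(Z+\sum_j|\widehat\nu_j-\nu_j|
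 +\int_0^{y_t}w_{j(x_t),p_t}\Bigr)\le CT\eps\sqrt{\log T}.
\]
\end{lemma}

\begin{proof}
Fix $j,p,z$, and use the filtration generated by cells, actions and sales.
Whether a period is counted in $N_{j,p}(z)$ is decided before its sales occur.
If it is counted, then $\one\{O_t\le z\}=\one\{D_t\le z\}$ has conditional mean
$\bar F_{j,p}(z)$. By the Azuma--Hoeffding inequality and a union bound over
sample sizes, the width ever fails at $(j,p,z)$ with probability at most
$2T^{-3}$. Fubini's theorem gives $\E Z\le2y_{\max}MKT^{-3}\le C\eps$.

After $i\ge1$ blocks, $\E\sum_j|\widehat\nu_j-\nu_j|\le\sqrt{M/(iH)}$. The
second term thus contributes at most $2H+2\sqrt{MT}$.

Let $H_j$ be the largest number of arrivals to cell $j$ in one block. The
binomial moment generating function gives $\E H_j\le\log T+2H\nu_j$. The $i$th
period counted at $(j,p,z)$ lies in a block that began with
$N_{j,p}(z)\ge i-H_j$. If $N$ such periods occur in total, their widths sum to
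at most $H_j+2\sqrt{2N\log T}$. Sum over $j,p$, use Cauchy--Schwarz, and
integrate over $z$. The third term contributes at most
\[
 y_{\max}\bigl(MK\log T+2KH+2\sqrt{2MKT\log T}\bigr).
\]
Now apply \eqref{eq:scales} and $\eps\log T\le C$.
\end{proof}

\section{Complete Proof of the Upper Bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Expected one-period profits are bounded, so $\Reg_T\le CT$. This already proves
the theorem if the pilot does not finish. It also does so if $B\Delta>\sigma$,
since then $\Delta\le\sqrt\eps$ implies $\Lambda^2\eps\ge1/C$. We exclude both
cases.

Add $b\lambda_0(x_t)$ to the profit of period $t$. This shifts each $V_n$ by a
constant and does not change regret. The Bellman recursion becomes
$V_n=\cT V_{n-1}$, where $\cT V(s)=\E_x\max_{p,u}Q_V(s,x,p,u)$.

Fix a block and condition on the history before it. For $x$ in cell $j$,
\[
 \int_0^y|\widehat F_{j,p}-F_{x,p}|\le\int_0^yw_{j,p}+Z+B\eps .
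\]
For any $1$-Lipschitz $V$, the map $F\mapsto\int_0^yFg'+b\Psi(F,p,y)$ is
$A$-Lipschitz in $L^1[0,y]$. Hence, with $e=A(Z+B\eps)$,
\[
 Q^\circ_V-e\le\widehat Q_V+b(\widehat\kappa-\kappa)
 \le Q^\circ_V+2A\int_0^yw_{j,p}+e .
\]
Average the left inequality over $x$ along a rule that maximizes $Q^\circ_V$
over the grid. Average the right inequality along the rule
$(\widehat p,\widehat u)$ that maximizes $\widehat Q_V$, whose stock we denote
by $\widehat y$. The maximum of $\widehat Q_V$ varies by at most $CA$ across
cells, which bounds the effect of replacing $\nu$ by $\widehat\nu$. With
Lemma~\ref{lem:surrogate}, we obtain
\begin{equation}
 \cT V(s)-\eta\le\widehat\cT V(s)\le
 \E_x\Bigl[Q_V(s,x,\widehat p,\widehat u)
 +2A\int_0^{\widehat y}w_{j(x),\widehat p}\Bigr]+\eta ,
\label{eq:sandwich}
\end{equation}
where $\eta=CA(\eps+Z+\sum_j|\widehat\nu_j-\nu_j|)+b\zeta$. This holds
simultaneously for all states and all $1$-Lipschitz $V$, including those
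computed from the data.

We claim that $\widehat V_n\ge V_n-n\eta$. This is clear for $n=0$. If it holds
for $n-1$, then \eqref{eq:sandwich} and the monotonicity of $\cT$ give
\[
 \widehat\cT\widehat V_{n-1}\ge\cT\widehat V_{n-1}-\eta\ge V_n-n\eta .
\]
The right side is $1$-Lipschitz, so it also lies below the envelope
$\widehat V_n$. This proves the claim.

Let the block have length $n$ and start in state $s$. Use
$\widehat V_i\le\widehat\cT\widehat V_{i-1}$ and the right inequality of
\eqref{eq:sandwich} in each of its periods. The continuation values telescope,
and so
\[
 \sup_{s'}V_n(s')-\Lambda-n\eta\le\widehat V_n(s)\le
 \E\Bigl[\sum_{t\in\text{block}}\Bigl(r_t+2A\int_0^{y_t}w_{j(x_t),p_t}\Bigr)
 \Bigm|\text{past}\Bigr]+n\eta .
\]
The optimal $T$-period policy earns at most $\sup_{s'}V_n(s')$ in expectation
during this block. There are at most $T/H+1\le K/\eps+1\le CT\eps$ blocks, and
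the pilot costs at most $C(\Lambda+T_0)$. Summing over blocks and applying
Lemmas~\ref{lem:pilot} and~\ref{lem:count} gives
$\Reg_T\le C\Lambda^2T\eps\sqrt{\log T}$. The two choices of $\eps$ give the two
rates.
\end{proof}

\section{Proofs for the Lower Bound Construction}
\label{app:packing}

From here on, constants may depend on the fixed parameters of
Theorem~\ref{thm:lower}. The horizon is large, and $\eps$ is a small number
chosen separately in each construction. We include the policy's random seed in
its history. If $b>0$ and $L\ge1$, put $S=L+1$ and
\begin{equation}
 \bar y=S+\max\Bigl\{5+\frac{S+2}{2b},\ \frac{4S(p_{\min}+1+b)}{h}\Bigr\}.
\label{eq:ybar}
\end{equation}
Otherwise put $\bar y=2$. We choose $p_{\max}\le p_{\min}+1$ in the proof of
part (i). We choose $B$ last, large enough for all the constructions.

\paragraph{Bumps.}
Take $M\asymp\eps^{-d/\alpha}$ points $x^1,\dots,x^M\in[1/2,1]^d$ at mutual
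distance at least $2\eps^{1/\alpha}$. Divide $\cP$ into $n_w$ equal
\emph{windows}, and each window into $J$ equal \emph{slots}, with
$n_wJ\asymp\eps^{-1/\beta}$. Let $\chi_{i,l}$ be the function
$\sin^4(\pi v)\one\{0\le v\le1\}$, rescaled in $v$ to slot $l$ of window $i$.
Draw independent uniform labels $\omega_{j,i}\in\{1,\dots,J\}$, and set
\[
 \chi_\omega(x,p)=\sum_{j,i}\bigl(1-\eps^{-1/\alpha}\|x-x^j\|\bigr)^+
 \chi_{i,\omega_{j,i}}(p)\in[0,1].
\]
The function $\eps\chi_\omega$ is $\alpha$-H\"older in $x$ with constant $2$.
Its price derivative is at most $C\eps n_wJ$ in absolute value. Between prices
$p$ and $p'$, it deviates from its chord by at most
$C\eps\min\{1,(n_wJ|p-p'|)^2\}=O(|p-p'|^\beta)$.

\paragraph{Noise.}
Let $\xi$ have density $f_0(z)=2\sin^2(\pi z)$ on $[0,1]$, with distribution
function $F_0$ and mean $1/2$. Since $f_0$ has bounded variation, the map
$\ell\mapsto F_0(\cdot-\ell)$ has a Lipschitz derivative in $L^1$. So
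$D=\ell(x,p)+\xi$ satisfies Assumption~\ref{ass:demand}, with $B$ independent
of $\eps$, whenever $\ell\ge0$ is bounded and obeys the three smoothness bounds
just listed. Write $d_{\rm H}^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$.
Because $\|(\sqrt{f_0})'\|_2=\pi$, a shift by $\delta$ has
$d_{\rm H}^2\le\pi^2\delta^2/2$. Censoring does not increase this distance.

\paragraph{Testing.}
Each construction has a threshold $y^\dagger$. Call period $t$ a \emph{probe}
if $x_t\in\{x^1,\dots,x^M\}$ and $y_t>y^\dagger$, and let $N$ be the number of
probes. In each construction, the conditional law of sales outside probes does
not depend on $\omega$. In a probe, it depends only on whether the slot of
$p_t$ carries a bump at $x_t$, and that bump changes it by at most $C\eps^2$ in
$d_{\rm H}^2$. Probabilities below include the random choice of $\omega$.

\begin{lemma}[Label testing]
\label{lem:test}
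For any policy and any estimators $\widehat\omega_{j,i}$ based on its history,
\[
 \frac1{Mn_w}\sum_{j,i}\Pbb(\widehat\omega_{j,i}=\omega_{j,i})
 \le\frac1J+C\Bigl(\frac{\eps^2\,\E N}{Mn_wJ}\Bigr)^{1/3}.
\]
\end{lemma}

\begin{proof}
We use the sequential Hellinger inequality of \citet{foster}, which is also
used by \citet{source}. If $P,P'$ are laws of a finite sequence $(Y_t)$ of
standard Borel variables, with conditional kernels $P_t,P'_t$, then
\[
 d_{\rm H}^2(P,P')\le7\,\E_P\sum_t
 d_{\rm H}^2\bigl(P_t(\cdot\mid Y_{<t}),P'_t(\cdot\mid Y_{<t})\bigr).
\]
Fix $(j,i)$, all the other labels, and a real number $n_0>0$. Let $N_{j,i}$
count the probes at $x^j$ with price in window $i$. Stop the history just
before the sales of the $(\lfloor n_0\rfloor+1)$th such probe. Let $P_l$ be the
law of the stopped history when $\omega_{j,i}=l$, and let $P_0$ be its law when
this bump is removed. Each probe uses one slot, so
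$\sum_ld_{\rm H}^2(P_0,P_l)\le C\eps^2n_0$.

The events $\{\widehat\omega_{j,i}=l,\ N_{j,i}\le n_0\}$ are disjoint and are
determined by the stopped history. Total variation is at most
$\sqrt2\,d_{\rm H}$. Averaging over $l$ and the other labels, and applying
Markov's inequality to $N_{j,i}$, gives
\[
 \Pbb(\widehat\omega_{j,i}=\omega_{j,i})
 \le\frac1J+C\eps\sqrt{\frac{n_0}{J}}+\frac{\E N_{j,i}}{n_0}.
\]
Average over $(j,i)$ and optimize $n_0$.
\end{proof}

\section{Complete Proofs of the Lower Bounds}
\label{app:lower}

Let $\mathcal R$ be the regret averaged over $\omega$. It is a lower bound on
the worst-case regret.

\subsection{Parts (i), (iii) and (iv)}

Take $n_w=1$ and $J\ge4$, and let $\nu$ be uniform on $x^1,\dots,x^M$. In each
of these three constructions, one stock level maximizes expected one-period
profit at every price, and it can be maintained from period $L+1$ on. Before
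then, every policy has zero stock. So regret is a sum of nonnegative
one-period gaps. From period $L+1$ on, a price outside the labelled slot will
have gap $\Omega(\eps)$. The slot of the price that the policy would charge at
$x^j$ in period $t$ is an estimator of $\omega_{j,1}$. Lemma~\ref{lem:test}
therefore yields a constant $c_1>0$ such that
\begin{equation}
 \E N\le c_1\eps^{-\gamma-2}\quad\Longrightarrow\quad
 \mathcal R\ge c_1\eps(T-L).
\label{eq:flat}
\end{equation}

\begin{proof}[Proof of part (i)]
With demand $\ell+\xi$ and stock $y$, expected one-period profit is
\[
 \Phi(p,\ell,y)=(p+b+h)\E\min\{\ell+\xi,y\}-hy-b(\ell+1/2).
\]
Choose $\bar\ell>0$ with
$(p_{\min}+b+h)F_0(\bar y-\bar\ell)=b+p_{\min}/2$. At
$(p_{\min},\bar\ell,\bar y)$ we have
$\partial_\ell\Phi=\partial_y\Phi=p_{\min}/2$ and $\partial_p\Phi>0$. These
signs persist nearby. Since $\Phi$ is concave in $y$, the stock $\bar y$ is
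optimal there, and it is maintained by ordering $\bar y$ in every period.

Take $p_{\max}$ close enough to $p_{\min}$. The implicit function theorem gives
a $C^2$ function $\ell_0$ on $\cP$ such that $\Phi(p,\ell_0(p),\bar y)$ is
constant and $\ell_0'$ is negative and bounded away from zero. Let
$D=\ell_0(p)+\eps\chi_\omega(x,p)+\xi$ and
$J=\lfloor c_2\eps^{-1/\beta}\rfloor$. For small $c_2$, mean demand remains
decreasing, so the instance lies in $\Imon$. The peak of the bump raises
profit by $\Omega(\eps)$. Take $y^\dagger=0$, and let $\eps$ be a small multiple
of $T^{-1/(\gamma+2)}$. Since $N\le T$, \eqref{eq:flat} proves the claim.
\end{proof}

\begin{proof}[Proof of parts (iii) and (iv)]
Let $\vartheta=h/\{2(p_{\max}+b+h)\}$ and $\eps\le\vartheta/4$. For a level
$v>0$, let $D\in\{0,v,2v,3v\}$ satisfy
\[
 \Pbb(D\ge v)=\frac{p_{\min}+h}{p+h},\qquad\Pbb(D\ge2v)=\vartheta,\qquad
 \Pbb(D=3v)=\frac\vartheta2-\eps\chi_\omega(x,p).
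\]
Assumption~\ref{ass:demand} holds. Expected one-period profit increases in $y$
on $[0,v]$ and has slope at most $-h/2$ beyond $v$. At $y=v$ it equals
$v\{p_{\min}-3b\vartheta/2+b\eps\chi_\omega(x,p)\}$. The law of sales does not
depend on $\omega$ unless $y>y^\dagger:=2v$.

For (iii), take $v=\bar y/3$. The instance is in $\Ibd$, and the stock $v$ can
be maintained because $L=0$. Each probe costs at least $hv/2$. By
\eqref{eq:flat}, $\mathcal R=\Omega(\min\{\eps^{-\gamma-2},T\eps\})$. Take
$\eps=T^{-1/(\gamma+3)}$.

For (iv), take $v=\bar y$. Then $N=0$, and \eqref{eq:flat} with a small fixed
$\eps$ gives linear regret.
\end{proof}

\subsection{Part (ii): The Cost of a Lead Time}
\label{app:lead}

Here the optimal policy is not explicit, and its stock fluctuates. We make the
best price in certain rare contexts depend on the stock. A seller who cannot
control the stock exactly then needs to know the labels of many windows.

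Set
\[
 k=\frac{S+2}{p_{\max}-p_{\min}},\quad
 n_w=\bigl\lceil T^{\frac1{2\gamma+6}}\bigr\rceil,\quad
 W=\frac{p_{\max}-p_{\min}}{n_w},\quad\eps=2kW^2,\quad
 J=J_0\lceil\eps^{1/2-1/\beta}\rceil ,
\]
where $J_0$ is a large integer constant. Then $\eps\asymp T^{-1/(\gamma+3)}$
and $n_wJ\asymp\eps^{-1/\beta}$. Demand is $D_t=\ell(x_t,p_t)+\xi_t$, where
\[
 \ell(x,p)=\min\{1,2\|x\|\}\Bigl(S+3+\frac{k}{2b}(p-p_{\min})^2\Bigr)
 -\frac\eps b\chi_\omega(x,p).
\]
With probability $1-\theta$ the context is \emph{ordinary}, $x=0$, and demand
is $\xi\le1$. Otherwise it is a \emph{surge}, uniform on $x^1,\dots,x^M$, and
demand is at least $S+2$. We take $y^\dagger=S+2$. For small $\eps$,
\eqref{eq:ybar} gives $0\le D\le\bar y$, so the instance lies in
$\Iloc\cap\Ibd$.

Lemma~\ref{lem:imitation} applies with $\mu=1/2$. It makes the values
Lipschitz in $\ell_1$ with constant $\Lambda_1=\bar p+h(L+4\bar y)$. Fix
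$\theta\in(0,1/2]$ such that
\begin{equation}
 L\theta\,(h/2+3\Lambda_1)\le h/4 .
\label{eq:theta}
\end{equation}

The next lemma uses an order-deferral argument in the spirit of classical
bounds on the inventory position \citep{morton}.

\begin{lemma}[High stock is costly]
\label{lem:high}
Every policy satisfies $\mathcal R\ge\frac h4\sum_t\Pbb(y_t>S+2)$.
\end{lemma}

\begin{proof}
Fix $\omega$. Subsidize the system by charging $hI-\frac h2(I-S)^+$ for
leftover stock $I$. Lemma~\ref{lem:imitation} still applies. We show that the
subsidized system has an optimal policy with $\|s_t\|_1\le S$ in every period.

Suppose $\|s_t\|_1\le S$, and fix the context and price. Let $u^0=S-\|s_t\|_1$
in an ordinary context. In a surge, all current stock will be sold, and we let
$u^0=S-\|s_t\|_1+y_t$. Any order up to $u^0$ keeps $\|s_{t+1}\|_1\le S$. It
suffices to show that ordering $u^0+e$, with $e>0$, is no better than ordering
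$u^0$. This is clear if $t+L>T$, so assume $t+L\le T$.

First let $e\le\bar y-S$. A leader orders $u^0+e$ and then acts optimally. A
follower orders $u^0$ and adds $e$ to the leader's next order, truncating that
order at $\bar y$. It copies all other decisions through period $t+L$ and acts
optimally afterwards. The two have the same profits before period $t+L$. In
that period the follower has some stock $y'\le S$, and the leader has
$y'+e\le\bar y$.

If the contexts in periods $t+1,\dots,t+L$ are all ordinary, then
$y'\ge S-L=1$. Both sellers meet all demand, and the follower saves at least
$he/2$. After the next delivery they have the same stock and the same
outstanding orders. The truncation does not affect this, since it removes only
units that would be refused. The remaining event has probability at most
$L\theta$. On it, the follower loses at most $\bar pe$ in period $t+L$, and the
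next states differ by at most $2e$ in $\ell_1$. Its total loss is then at most
$3\Lambda_1e$. By \eqref{eq:theta}, the follower gains at least $he/4$ in
expectation.

Now let $e>\bar y-S$. Since $e\le\bar y$, reducing $e$ to $\bar y-S$ removes at
most $S$ units. By Lemma~\ref{lem:imitation}, this loses at most $\bar pS$.
Reducing $e$ further to zero gains at least $h(\bar y-S)/4$, which is at least
$\bar pS$ by \eqref{eq:ybar}.

So an optimal policy never collects the subsidy, and the subsidized and
original optimal values from the empty state are equal. The regret of any
policy is therefore at least its expected subsidy,
$\frac h2\E\sum_t(y_t-O_t-S)^+$. If $y_t>S+2$ and $x_t$ is ordinary, the $t$th
term is at least one. Because $L\ge1$, the stock $y_t$ is independent of
$x_t$, which is ordinary with probability at least $1/2$.
\end{proof}

Let $G_t$ be the event that $x_t$ is ordinary and $D_t<y_t$.

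\begin{lemma}[Leftovers are frequent]
\label{lem:left}
There are $c_3,c_4>0$, independent of $J_0$, such that $\mathcal R\le c_3T$
implies $\sum_t\Pbb(G_t)\ge c_4T$ for large $T$.
\end{lemma}

\begin{proof}
Let $v_\omega=-b\,\E_x\min_p\lambda(x,p)$. Any policy earns at most
$v_\omega+\bar p\,\E y_t$ in expectation in period $t$. Choose $q\in(0,1)$ with
$F_0(q)\le1/2$ and
\[
 (p_{\min}+b)(1-F_0(q))-hF_0(q)\ge p_{\min}/2 .
\]
Consider the policy that charges a price minimizing $\lambda(x,\cdot)$, orders
$q$ when the state is zero, and otherwise orders nothing. Its stock is at most
$q$, so at stock $y$ it earns at least $v_\omega+p_{\min}y/2$ in expectation.
The time between its orders has conditional mean at most $L+2$. It therefore
receives at least $T/(L+2)-1$ deliveries in expectation. Hence
$V_T(0)\ge Tv_\omega+2c_3T$ for some $c_3>0$ and all large $T$.

It follows that $\mathcal R\le c_3T$ implies $\sum_t\E y_t\ge c_3T/\bar p$.
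Put $y_0=c_3/(2\bar p)$. Since $y_t\le\bar y$, we get
$\sum_t\Pbb(y_t\ge y_0)\ge y_0T/\bar y$. Given $y_t\ge y_0$, the event $G_t$ has
probability at least $F_0(y_0)/2>0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Suppose that $\mathcal R\le c_*T\eps$, for a small constant $c_*$ chosen below.
By Lemma~\ref{lem:high},
\begin{equation}
 \E N\le\sum_t\Pbb(y_t>S+2)\le4c_*T\eps/h .
\label{eq:budget}
\end{equation}
For $t\ge2$, let $E_t=G_{t-1}\cap\{y_t\le S+2\}\cap\{x_t\text{ is a surge}\}$.
Lemma~\ref{lem:left} and \eqref{eq:budget} give, for large $T$,
\begin{equation}
 \sum_t\Pbb(E_t)\ge\theta c_4T/2 .
\label{eq:many}
\end{equation}

\emph{The loss in a surge.}
Regret is the expected sum of the nonnegative Bellman gaps of the actions
played. On $E_t$ a sellout is certain, so the next state does not depend on the
price. The Bellman gap is thus at least the one-period gap in price. Up to
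terms that do not involve $p$, expected one-period profit is
\[
 -\frac k2\bigl(p-p^*(y_t)\bigr)^2+\eps\chi_\omega(x_t,p),\qquad
 p^*(y)=p_{\min}+y/k\in\cP .
\]
At the peak of the bump in the window containing $p^*(y_t)$, this is at least
$\eps-kW^2/2=3\eps/4$. Call period $t$ a \emph{hit} if $E_t$ occurs and the
displayed expression is positive at $p_t$. A hit requires that $p_t$ lie in a
labelled slot and that $|p_t-p^*(y_t)|<2W$. Every other occurrence of $E_t$ has
gap at least $3\eps/4$.

\emph{Hits are rare.}
Let $\mathcal G$ be the seller's information just before the demand of period
$t-1$, and put $\pi_{j,i}=\max_l\Pbb(\omega_{j,i}=l\mid\mathcal G)$. The pair
$(\xi_{t-1},x_t)$ is independent of $(\mathcal G,\omega)$. When $x_{t-1}$ is
ordinary, this pair and $\mathcal G$ determine $E_t$, $y_t$ and $p_t$. Given
them, with $x_t=x^j$, the probability of a hit is at most
\[
 \one\{E_t\}\sum_i\pi_{j,i}\,
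 \one\{p^*(y_t)\text{ is within }2W\text{ of window }i\}.
\]
On $E_t$ no units are refused, so $y_t=y_{t-1}-\xi_{t-1}+a_t$. The delivery
$a_t$ is $\mathcal G$-measurable because $L\ge1$. Each indicator in the sum
therefore confines $\xi_{t-1}$ to a $\mathcal G$-measurable interval of length
$5kW$, which has probability at most $10kW$. Since $kWn_w=S+2$,
\[
 \Pbb(\text{period }t\text{ is a hit})\le
 10\theta(S+2)\,\frac1{Mn_w}\sum_{j,i}\E\pi_{j,i}.
\]
The number $\E\pi_{j,i}$ is the success probability of the posterior mode. By
Lemma~\ref{lem:test}, \eqref{eq:budget} and $T\eps^3\le CMn_wJ$, the average on
the right is at most $1/J_0+Cc_*^{1/3}$. Choose $J_0$ large and then $c_*$
small, so that each period is a hit with probability at most $\theta c_4/4$.
With \eqref{eq:many}, this gives
\[
 \mathcal R\ge\frac{3\eps}4\cdot\frac{\theta c_4T}4 .
\]
This contradicts $\mathcal R\le c_*T\eps$ once $c_*<3\theta c_4/16$. Hence
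$\mathcal R>c_*T\eps=\Omega(\slow)$.
\end{proof}

\end{document}
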